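\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tv}{\mathrm{tv}}

\title{Can Drift Bounds Alone Tell a Robot When to Replan?\\
Universal Update Schedules for Time-Varying MDPs\\
with a Bounded Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that sees its state only at updates must decide when to take them. A recent rule for time-varying Markov decision processes (TVMDPs) makes this choice from known bounds $\varepsilon_t$ on the drift of the transition kernel. We ask how many updates such a drift-only schedule needs in order to come within $\delta$, in normalized reward and on every TVMDP with at most $n$ states, of the best agent that places $B$ updates adaptively. Both agents use the model to choose actions, but only the second may use it to choose update times. No mixing is assumed. Cut the horizon whenever elapsed time multiplied by accumulated drift exceeds one, and let $\Lambda$ count the pieces; for constant drift, $\Lambda\asymp1+T\sqrt\varepsilon$. We give an explicit schedule that succeeds with at most $\Lambda\,(2B\log_2(2T)/\delta)^{C(n)}$ updates. For $n\ge5$ and $\delta\le2/5$, with terminal rewards allowed, every successful schedule needs $\Omega(\Lambda/\log T)-O(1)$ updates. For fixed $n,B,\delta$ in this range, this settles the question for every drift profile up to polylogarithmic factors. Our exponent $C(n)$ is very large. The main tool is a pumping lemma for arbitrary products of stochastic matrices. It also lets us move any skip-update learning algorithm onto a drift-only schedule without knowing the kernels, with an exponent that then grows with $B$.
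\end{abstract}

\section{Introduction}\label{sec:intro}

Rovers, underwater vehicles and small aircraft often move by dead reckoning between occasional position fixes, while terrain, currents or winds change around them. A fix and the replanning that follows it are expensive, and their times may have to be chosen before much is known about the environment.

Musavi et al.~\cite{source} study this problem in TVMDPs with a budget of updates and known bounds on the drift of the kernel. They derive an update rule from a dynamic regret bound and find that it outperforms periodic and other baseline schedules. Once its hyperparameters are fixed, the implemented rule reads only the drift bounds, the horizon and the budget. Their regret bound assumes mixing, charges every skipped step a state-mismatch term that does not depend on the schedule, and has no accompanying lower bound. It therefore leaves open how good any rule of this kind can be:
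\begin{center}
\emph{How many updates, placed where, does a scheduler need if it knows only the drift\\ and must compete with one that knows the model and reacts to what it sees?}
\end{center}

Work on TVMDPs has addressed estimation under drift bounds~\cite{ornik}, planning with forecasts~\cite{zhang}, pauses in policy learning~\cite{lee}, and the regret of a given update schedule~\cite{musavi}. Work on costly sensing lets the agent choose its observation times during execution~\cite{huang,nam,reisinger}. Closest to our setting are methods that choose those times in advance, for linear-Gaussian systems~\cite{meier}, chain graphical models~\cite{krause} and MDPs~\cite{zhong}. These methods optimize a schedule for one given model. To our knowledge, the only schedule previously known to be competitive on all finite models with a given drift profile is the one that updates at every step.

The difficulty is that, without mixing, moving a single update by one step can cost a constant fraction of the reward. Freezing the kernel over a short interval does not remove this problem, because a long open-loop plan may depend on its exact length. In this paper we show that such dependence is confined to one congruence. Every sufficiently long plan can be lengthened or shortened by any prescribed small relative amount, in multiples of a fixed integer, with almost no change in its effect.

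\paragraph{Contributions.}
For TVMDPs with at most $n$ states and bounded rewards, we prove the following.
(i)~One explicit drift-only schedule competes with every adaptive $B$-update agent, provided actions are chosen with knowledge of the model. Its size is $\Lambda$ times a polynomial in $B$, $1/\delta$ and $\log T$ whose degree depends only on $n$ (Theorem~\ref{th:main}).
(ii)~With five or more states, $\delta\le2/5$ and terminal rewards, the factor $\Lambda$ is necessary up to a logarithm for every drift profile. The degree in $\log T$ must also grow with $n$ (Theorem~\ref{th:lower}).
(iii)~With unknown kernels, any skip-update algorithm can be moved onto a schedule of the same form, with degree now growing with $B$ (Theorem~\ref{th:unknown}).
Both upper bounds rest on a pumping lemma that is uniform over all stochastic matrices of a given size (Lemma~\ref{lem:pump}).

\paragraph{Outline.}
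Section~\ref{sec:problem} defines the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} discusses their limitations. The appendix contains all proofs.

\section{Problem Formulation}\label{sec:problem}

A TVMDP $\cM$ has a state space $\cS$, a finite action space, a known initial state $s_0$, a horizon $T$, and kernels $P_0,\dots,P_{T-1}$ satisfying
\begin{equation}\label{eq:drift}
|P_{t+1}(s'\mid s,a)-P_t(s'\mid s,a)|\le\varepsilon_t\qquad\text{for all }s,a,s',
\end{equation}
where $\varepsilon_t\in[0,1]$. The running rewards $r_t(s,a)\in[0,1]$ may vary arbitrarily with $t$, and there is a terminal reward $r_T(s)\in[0,1]$. The \emph{value} of an agent is
\[
\E\Big[\frac1T\sum_{t=0}^{T-1}r_t(s_t,a_t)+r_T(s_T)\Big]\in[0,2].
\]
Taking $r_T=0$ gives the objective of~\cite{source} divided by $T$. The terminal term covers the probability of completing a mission. For $n\ge2$, let $\mathfrak M(n,\varepsilon)$ be the class of all such TVMDPs with $|\cS|\le n$.

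\begin{example}[Booking fixes for a rover]
A rover obtains position fixes from an orbiter. The passes must be booked before a terrain model is available, when only the rate at which conditions change has been forecast. The route is planned later, using the terrain model. The booking should be adequate whichever model turns out to hold.
\end{example}

\subsection{Adaptive and Scheduled Agents}

As in~\cite{source}, an \emph{update} at time $t\in\{1,\dots,T-1\}$ reveals $(s_{t-1},a_{t-1},s_t)$ before $a_t$ is chosen. Nothing is observed between updates, including rewards. The agent therefore plays an open-loop sequence of actions, which we call a \emph{word}.
\begin{itemize}
\item \textbf{Adaptive agents.} For $B\ge1$, let $J_B(\cM)$ be the best value of an agent that knows $\cM$ and makes at most $B$ updates, at times that may depend on its observations.
\item \textbf{Scheduled agents.} For $\cT\subseteq\{1,\dots,T-1\}$, let $J_{\cT}(\cM)$ be the best value of an agent that knows $\cM$ and updates only at times in $\cT$.
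\end{itemize}
By backward induction, both optima are attained by deterministic agents that choose each word from the current time, the state just revealed, and any remaining budget.

\subsection{Performance Metric: Excess Dynamic Regret}

Dynamic regret is the gap to an agent that knows $\cM$ and always sees the state. That benchmark cancels when two agents are compared. Hence $J_B(\cM)-J_{\cT}(\cM)$ is the normalized regret added by committing to $\cT$.

\begin{definition}[Universal schedule]
A set $\cT$ is \emph{$(n,B,\delta)$-universal} for $\varepsilon$ if $J_{\cT}(\cM)\ge J_B(\cM)-\delta$ for every $\cM\in\mathfrak M(n,\varepsilon)$.
\end{definition}

The set of all times is universal. We want the smallest universal set.

\section{Main Results}\label{sec:main}

The following quantity governs all three theorems.

\begin{definition}[Drift windows]\label{def:windows}
Set $e_0=0$. Given $e_i<T$, let $e_{i+1}$ be the largest $e\le T$ such that
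\[
(e-e_i)\sum_{t=e_i}^{e-2}\varepsilon_t\le1 .
\]
The intervals $[e_i,e_{i+1})$ are the \emph{drift windows}, and $\Lambda$ is their number.
\end{definition}

Every window $[a,a+\ell)$ except the last satisfies, by maximality,
\begin{equation}\label{eq:maximal}
(\ell+1)\sum_{t=a}^{a+\ell-1}\varepsilon_t>1 .
\end{equation}
Applying Cauchy--Schwarz within windows and then across them gives
\[
\tfrac12\sum_t\sqrt{\varepsilon_t}\ \le\ \Lambda\ \le\ 1+\Big(2T\sum_t\varepsilon_t\Big)^{1/2}.
\]
In particular, $\Lambda\asymp1+T\sqrt\varepsilon$ for constant drift.

\subsection{A Universal Update Schedule}

Algorithm~\ref{alg:schedule} places \emph{anchors} in each window, more densely toward its end. It follows each anchor with a sparse pattern of updates at all time scales.

\begin{algorithm}[h]
\caption{Drift-only schedule $\cU(R,k)$}\label{alg:schedule}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, drift bounds $\varepsilon_t$, integers $R,k$
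\STATE $\mathcal D\leftarrow\{\sum_{i=1}^k c_i2^{j_i}:\ c_i\in\{0,\dots,R\},\ j_i\in\mathbb Z_{\ge0}\}\cap[0,T)$, \quad $\cU\leftarrow\emptyset$
\FOR{each drift window $[a,e)$}
\STATE $t\leftarrow a$
\WHILE{$t<e$}
\STATE Declare $t$ an anchor and add $t+\mathcal D$ to $\cU$
\STATE $t\leftarrow t+\lceil(e-t)/R\rceil$
\ENDWHILE
\ENDFOR
\RETURN $\cU\cap\{1,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

A window has at most $1+R\ln T$ anchors, and at most $2R\log_2(2T)$ numbers $c2^j$ with $c\le R$ lie below $T$. Therefore
\begin{equation}\label{eq:size}
|\cU(R,k)|\le\Lambda\,\big(2R\log_2(2T)\big)^{k+1}.
\end{equation}
Throughout, put $m=2^{n^2}$ and $q=m!$.

\begin{theorem}[Universal schedule]\label{th:main}
Let $n\ge2$, $B\ge1$ and $\delta\in(0,1)$, and let $R=R(n,B,\delta)$ be given by~\eqref{eq:params}. For every $T$ and every drift profile, $\cU(R,nq+2)$ is $(n,B,\delta)$-universal. Its size is at most
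\[
\Lambda\,\Big(\frac{2B\log_2(2T)}{\delta}\Big)^{C(n)},\qquad C(n)\le2^{2^{O(n^2)}}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, has two parts. The first is the following lemma, which lets us change the length of a word. For stochastic matrices, write $\|M-M'\|=\max_s\|M(s,\cdot)-M'(s,\cdot)\|_{\tv}$.

\begin{lemma}[Pumping to a prescribed length]\label{lem:pump}
For $\zeta\in(0,1)$, let
\[
\rho(\zeta)=\lceil1+n/\zeta\rceil^{n^2}\Big(1+\lceil48nm^2q/\zeta\rceil^{4m}\Big).
\]
Let $M_1,\dots,M_L$ be $n\times n$ stochastic matrices, and let $d$ be a multiple of $q$ with $|d|\le L/\rho(\zeta)$. Then there are $M'_1,\dots,M'_{L+d}\in\{M_1,\dots,M_L\}$ such that
\[
\|M'_1\cdots M'_{L+d}-M_1\cdots M_L\|\le\zeta .
\]
\end{lemma}

The lemma requires neither ergodicity nor a lower bound on nonzero entries. Permutation matrices show that some divisibility condition is needed.

Rounding each of the $B$ gaps separately gives a schedule whose size is exponential in $B$. The second part of the proof avoids this. The lemma allows a later long gap to absorb any change in the duration of a burst of updates, provided the duration is preserved modulo $q$. Each burst can therefore be replaced by a stationary rule, which uses at most $nq$ distinct gaps however large $B$ is.

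\subsection{Lower Bounds}

\begin{theorem}[Necessary number of updates]\label{th:lower}
Let $\cT$ be $(n,B,\delta)$-universal for $\varepsilon$, with $\delta\le2/5$.
\begin{enumerate}
\item[(a)] If $n\ge5$, then
\[
|\cT|\ge\frac1{210}\Big(\frac{\Lambda-1}{\log_2(2T)}-10\Big).
\]
For constant drift, $\log_2(2T)$ can be replaced by $1$.
\item[(b)] If $\kappa\ge1$ is an integer, $B\ge2^\kappa$ and $n\ge2^{\kappa+2}+2$, then $|\cT|=\Omega_\kappa(\log^\kappa T)$ as $T\to\infty$, even when $\varepsilon\equiv0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower} and uses only a terminal reward.

\paragraph{Interpretation.}
Fix $n\ge5$, $B$ and $\delta\le2/5$, and let $U^\star$ be the size of the smallest universal schedule. Then $1+U^\star$ and $\Lambda$ agree up to powers of $\log T$, uniformly over drift profiles. The relevant signal is thus the \emph{product} of elapsed time and accumulated drift, whereas the implemented rule of~\cite{source} thresholds the two separately. For example, $\varepsilon=T^{-a}$ with $0\le a<2$ calls for $T^{1-a/2+o(1)}$ updates. Updates must also come in bursts. For $B\ge2$ and $n\ge10$, the proof of (b) forces two updates a bounded distance apart, so a periodic universal schedule has $\Omega(T)$ updates.

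\subsection{Unknown Transition Kernels}

Call an agent a \emph{skip-update algorithm} if, at time $0$ and after each update, it uses its data to choose its next update time, an estimate $\hat s$, a policy $\pi$ and a map $f:\cS\to\cS$. Until the next update it plays $a_t=\pi(\hat s_t)$ with $\hat s_{t+1}=f(\hat s_t)$. This includes the propagated-MAP scheme of~\cite{source} with any estimator, planner and data-dependent trigger.

\begin{theorem}[Rescheduling a learning algorithm]\label{th:unknown}
Let $n,B,\delta,R$ be as in Theorem~\ref{th:main}. Every skip-update algorithm with at most $B$ updates can be converted, without access to the kernels, into an agent that makes at most $B$ updates, all in $\cU(R,B+1)$, and loses at most $\delta$ in value on every $\cM\in\mathfrak M(n,\varepsilon)$ on which the algorithm runs.
\end{theorem}

By~\eqref{eq:size}, this schedule has at most $\Lambda(2R\log_2(2T))^{B+2}$ times. The proof is in Appendix~\ref{app:unknown}.

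\section{Concluding Remarks}\label{sec:conclusion}

With a bounded number of states, drift bounds alone suffice to choose update times that compete with a model-aware adaptive scheduler, even without mixing. The price is one multiscale burst of updates per drift window. Under the conditions of Theorem~\ref{th:lower}(a), and for fixed $n$, $B$ and $\delta$, that price is optimal up to polylogarithmic factors.

\paragraph{Limitations.}
The schedule has more than $B$ times, which Theorem~\ref{th:lower} shows is unavoidable. Our constants are far too large for the grids used in~\cite{source}, so the results are asymptotic and we report no experiments. The best exponent lies between $\log_2n-O(1)$ and $2^{2^{O(n^2)}}$. Theorem~\ref{th:main} lets the controller know the kernels and makes no claim about the cost of computing it. Theorem~\ref{th:unknown} removes that knowledge only for skip-update algorithms, and its bound is exponential in $B$. The horizon and the drift bounds must be known in advance.

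\appendix
\section*{\centering Appendix}
Appendix~\ref{app:pump} proves Lemma~\ref{lem:pump}. Appendices~\ref{app:main}, \ref{app:lower} and~\ref{app:unknown} prove Theorems~\ref{th:main}, \ref{th:lower} and~\ref{th:unknown}, respectively.

\section{Helper Lemma: Pumping to a Prescribed Length}\label{app:pump}

The proof uses several classical ideas. Repeating a loop comes from finite automata~\cite{rabinscott}, and Boolean abstractions of stochastic matrices are standard for probabilistic automata~\cite{fgo}. Bounded martingales underlie the structure theory of nonhomogeneous chains~\cite{sonin}. The pigeonhole argument in Step~3 follows Rabin~\cite{rabin}. The additional point here is to reach an exactly prescribed length, uniformly over the matrices.

We repeatedly use that multiplying both $M$ and $M'$ on the same side by a stochastic matrix does not increase $\|M-M'\|$.

\paragraph{Step 1: inserting a few factors.}
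\emph{Let $X_1,\dots,X_K$ be stochastic with $K\ge m$, and let $\nu$ be a multiple of $q$ with $0\le\nu\le K^{1/(4m)}$. Then $\nu$ factors from this list can be inserted so that the product changes by at most $3nmK^{-1/(4m)}$.}

Let $Z_0,\dots,Z_K$ be the chain with uniform initial state and transitions $X_1,\dots,X_K$. Let $v_x(s)\in\mathbb R^n$ be row $s$ of $X_{x+1}\cdots X_K$. Then $v_x(Z_x)$ is a martingale of Euclidean norm at most $1$. Its increments over $\lfloor K/m\rfloor$ disjoint segments of length $m$ are orthogonal, so for some $x$,
\[
\E\|v_{x+m}(Z_{x+m})-v_x(Z_x)\|_2^2\le 2m/K .
\]
Put $Y=X_{x+1}\cdots X_{x+m}$ and $\Delta(s,s')=\|v_{x+m}(s')-v_x(s)\|_{\tv}\le1$. Fix any $s_0$, and let $\mu$ be the law of $Z_x$ given $Z_0=s_0$. Conditioning costs a factor $n$, and $\|\cdot\|_{\tv}^2\le\frac n4\|\cdot\|_2^2$. Hence
\begin{equation}\label{eq:energy}
\sum_{s,s'}\mu(s)Y(s,s')\Delta(s,s')^2\le n^2m/K .
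\end{equation}

Call a matrix entry \emph{heavy} if it is at least $\theta=K^{-1/(2m)}$. For $0\le i\le m$, let $G_i$ be the set of pairs $(s,s')$ joined by a path of heavy entries through $X_{x+1},\dots,X_{x+i}$. There are only $m$ relations on $n$ points, so $G_i=G_j$ for some $i<j$. The number $j-i$ divides $\nu$. Insert $\nu/(j-i)$ extra copies of the block $X_{x+i+1},\dots,X_{x+j}$ directly after that block, and let $Y'$ be the product over the lengthened segment. This construction does not depend on $s_0$.

Since $G_i=G_j$, heavy paths through the lengthened segment join exactly the pairs in $G_m$. For these pairs $Y(s,s')\ge\theta^m$, so $Y'(s,s')\le\theta^{-m}Y(s,s')$. From any state, the probability of using a non-heavy entry in the lengthened segment is at most $(m+\nu)n\theta$.

Row $s_0$ of the new full product is $\sum_{s,s'}\mu(s)Y'(s,s')v_{x+m}(s')$. Row $s_0$ of the old one is $\sum_s\mu(s)v_x(s)$. By Cauchy--Schwarz on $G_m$ and~\eqref{eq:energy}, their distance is at most
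\[
\sum_{s,s'}\mu(s)Y'(s,s')\Delta(s,s')
\le(m+\nu)n\theta+\big(\theta^{-m}n^2m/K\big)^{1/2}
\le3nmK^{-1/(4m)}.
\]

\paragraph{Step 2: lengthening by a prescribed amount.}
\emph{Let $\sigma\ge(4q)^{4m}$ be an integer, and let $d$ be a multiple of $q$ with $0\le d\le L/\sigma$. Then the list $M_1,\dots,M_L$ can be lengthened by exactly $d$ with error at most $24nm^2\sigma^{-1/(4m)}$.}

Assume $d>0$. Put $y=\sigma^{1/(4m)}\ge4q$ and $\ell=\lceil d/y\rceil\le d$. Group the list into $K=\lfloor L/\ell\rfloor\ge\sigma$ blocks of length $\ell$ and a remainder. Apply Step~1 to the block products with
\[
\nu=q\lfloor d/(q\ell)\rfloor\le y\le K^{1/(4m)}.
\]
This adds $\nu\ell$ of the original matrices, with error at most $3nm\sigma^{-1/(4m)}$.

The amount still missing, $d'=d-\nu\ell$, is a multiple of $q$ in $[0,q\ell)$. If $\ell=1$, it is zero. Otherwise $\ell<2d/y$, so $d'<d/2$, and we repeat on the new list with $d'$ and $2\sigma$. The process terminates, with total error at most
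\[
3nm\,\sigma^{-1/(4m)}\sum_{i\ge0}2^{-i/(4m)}\le24nm^2\sigma^{-1/(4m)}.
\]

\paragraph{Step 3: shortening.}
Put $\sigma=\lceil48nm^2q/\zeta\rceil^{4m}$ and $\Phi=\lceil1+n/\zeta\rceil^{n^2}$. Then $\rho(\zeta)=\Phi(1+\sigma)$, and the error in Step~2 is at most $\zeta/2$. This proves the lemma for $d\ge0$.

For $d<0$, classify stochastic matrices by the integers $\lfloor nM(s,s')/\zeta\rfloor$. There are at most $\Phi$ classes, each of diameter at most $\zeta/2$. Two of the prefix products of lengths $0,|d|,\dots,\Phi|d|$ lie in the same class. Deleting the factors between them removes $j|d|$ factors, where $1\le j\le\Phi$, with error at most $\zeta/2$. At least $\Phi\sigma|d|$ factors remain. Step~2 therefore restores $(j-1)|d|$ factors with a further error of at most $\zeta/2$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection*{Notation and Definitions}

By adding unreachable states, assume $|\cS|=n$. Set
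\begin{equation}\label{eq:params}
\gamma=\frac{\delta}{9B},\qquad N=\Big\lceil\frac B{\gamma^2}\Big\rceil,\qquad
\rho=\rho\Big(\frac\gamma{N+1}\Big),\qquad R=48\,nqBN\rho^2 .
\end{equation}
Then $R\le(2B/\delta)^{2^{O(n^2)}}$, so~\eqref{eq:size} gives the stated size of $\cU=\cU(R,nq+2)$.

Let $V^b_t(s)$ be the best value collected from time $t$ onward when $s_t=s$ is known and at most $b$ later updates are allowed. Let $W_t(s)$ be the same quantity when later updates are instead restricted to $\cU$. Both lie in $[0,2]$. Count $T$ as an anchor. We prove by backward induction over anchors $t$ that
\begin{equation}\label{eq:claim}
W_t(s)\ge V^b_t(s)-9\gamma b\qquad\text{for all $s$ and $0\le b\le B$}.
\end{equation}
At $t=T$ both values equal $r_T(s)$. The case $t=0$, $b=B$ is the theorem.

Fix an anchor $t$ in a window $[a,e)$. The next anchor is $t+h$, where $h=\lceil(e-t)/R\rceil$, and later anchors up to $e$ are at most $h$ apart. Fix an optimal deterministic agent for $V^b_t(s)$ of the form described in Section~\ref{sec:problem}, and call it the \emph{comparator}.

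Suppose that $h\le R$, or that the comparator has no update in $(t,t+h)$. Then all its updates before $t+h$ lie in $\cU$. A scheduled agent can imitate it until $t+h$, so~\eqref{eq:claim} follows from the hypothesis at $t+h$. From now on, assume that $h>R$ and that the comparator's first update lies in $(t,t+h)$. In particular, $b\ge1$.

\subsection{Freezing the Kernel}\label{app:freeze}

Since $h<2(e-t)/R$ and $R\ge8nB/\gamma$, we have $4Bh\le\gamma(e-t)/n$. Thus $I=[t,t+4Bh]$ lies inside the window, and the normalized running reward over its $4Bh$ steps is at most $\gamma$.

By~\eqref{eq:drift} and Definition~\ref{def:windows}, each kernel in the window is within $n/(2(e-a))$ of $P_t$ in total variation. Replacing the kernels on $I$ by $P_t$ therefore changes the law of the trajectory on $I$ by at most $\gamma/2$, for any agent. The expectation of a $[0,2]$-valued function of that trajectory changes by at most $\gamma$. Write $P^w$ for the transition matrix of a word $w$ under the frozen kernel.

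Let $t=\tau_0<\tau_1<\cdots$ list the comparator's update times, with $T$ appended at the end. Let $j\ge1$ be the first index with $\tau_{j+1}-\tau_j\ge2h$. Such a $j\le B$ exists because $T-t>4Bh$, and it satisfies $\tau_j-t<(2B-1)h$. Let $t'$ be the first anchor at or after $\tau_j+h$. Then
\begin{equation}\label{eq:exit}
h\le t'-\tau_j<2h,\qquad t'<\tau_{j+1},\qquad t'\le t+3Bh .
\end{equation}
The time $t'$ is determined at $\tau_j$, and at least one update has been spent by then. Revealing $s_{t'}$ can only help the comparator. The induction hypothesis and freezing give
\begin{equation}\label{eq:upper}
V_t^b(s)\le\gamma+\E\big[V^{b-1}_{t'}(s_{t'})\big]
\le2\gamma+9\gamma(b-1)+\E_{\rm frozen}\big[W_{t'}(s_{t'})\big].
\end{equation}

\subsection{An Auxiliary MDP That Ignores Short Gaps}

Put $H=h/(3N\rho)$. Since $h>R$, we have $H\ge2q\rho$. Call a word \emph{short} if its length is less than $H$.

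The auxiliary MDP has states $(x,z,\chi)\in\cS\times\mathbb Z_q\times\{0,\dots,3Bh\}$ and starts at $(s,0,0)$. Here $z$ is elapsed time modulo $q$, and $\chi$ is a clock that ignores short words. It has three kinds of actions.
\begin{itemize}
\item A \emph{move} is a word $w$ with $1\le|w|<2h$. It pays nothing, draws the next $x$ from $P^w(x,\cdot)$, and adds $|w|$ to $z$. Unless $w$ is short, it also adds $|w|$ to $\chi$. It is allowed if $\chi$ stays in range.
\item An \emph{exit} is a word $w$ with $h\le|w|<2h$ together with an anchor $t'\in(t,t+3Bh]$ such that
\begin{equation}\label{eq:admissible}
t'-t-|w|\equiv z\pmod q,\qquad 0\le t'-t-|w|-\chi\le BH .
\end{equation}
It pays $\sum_{x'}P^w(x,x')W_{t'}(x')$ and ends the process.
\item \emph{Giving up} pays nothing and ends the process.
\end{itemize}
Discount by $\beta=1-\gamma/B$ per move, and let $v^\star$ be the optimal value.

By~\eqref{eq:exit}, the comparator under the frozen kernel makes at most $B$ moves and then a valid exit. Indeed, its short words have total length at most $BH$. Since $\beta^B\ge1-\gamma$, inequality~\eqref{eq:upper} gives
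\begin{equation}\label{eq:aux}
V_t^b(s)\le v^\star+4\gamma+9\gamma(b-1).
\end{equation}

Every finite discounted MDP has an optimal deterministic stationary policy~\cite[Ch.~6]{puterman}. Take one, and give up if it requests more than $N$ moves. Since $\beta^N\le\exp(-1/\gamma)\le\gamma$, the truncated policy has undiscounted expected payoff at least $v^\star-2\gamma$.

\subsection{Executing the Stationary Policy on the Schedule}\label{app:round}

\paragraph{Rounding.}
For real $\lambda\ge2q\rho$, let $2^j$ be the largest power of two not exceeding $\lambda/(2\rho)$. For an integer $y\ge0$, let $[y]_\lambda$ be the least integer that is congruent to $y$ modulo $q$ and is at least $2^j\lceil y/2^j\rceil$. Then
\begin{equation}\label{eq:round}
0\le[y]_\lambda-y\le\lambda/\rho,\qquad
[y]_\lambda=c2^j+r\ \text{ with }\ 0\le r<q,\quad c\le4\rho[y]_\lambda/\lambda .
\end{equation}

The scheduled agent runs the truncated policy and updates after every move. Let $u$ be the real time elapsed since $t$. A move of length $L$ is executed as follows.
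\begin{itemize}
\item If $L<2q\rho$, its word is played unchanged.
\item If $2q\rho\le L<H$, it is replaced by a word of length $[L]_L$.
\item If $L\ge H$, it is replaced by a word that ends at elapsed time $[u+L]_H$.
\end{itemize}
In each case the length changes by a multiple of $q$ that is at most $L/\rho$. Lemma~\ref{lem:pump}, applied to the matrices $P_t(\cdot\mid\cdot,a)$ of the word, supplies a replacement whose transition matrix is within $\gamma/(N+1)$. The agent updates $z$ and $\chi$ using the original length $L$.

Each move increases $u-\chi$ by an amount in $[0,2H]$. Hence, throughout,
\[
u\equiv z\pmod q,\qquad 0\le u-\chi\le2NH,\qquad u\le4Bh .
\]
At an exit $(w,t')$, put $d=t'-t-u-|w|$. By~\eqref{eq:admissible}, $d$ is a multiple of $q$ and $|d|\le3NH\le|w|/\rho$. Lemma~\ref{lem:pump} gives a replacement for $w$, with the same accuracy, that ends exactly at $t'$. The agent plays it, updates at $t'$, and continues optimally. If the policy gives up, the agent plays arbitrarily and earns at least zero.

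\paragraph{All updates lie in $\cU$.}
Consider the elapsed time $u$ after some move. The last move that was not short, if there was one, ended at a time $c2^j+r$. By~\eqref{eq:round},
\[
c\le16\rho Bh/H=48BN\rho^2\le R .
\]
Since then $\chi$ has been constant, so the stationary policy has used at most $nq$ distinct short words, each at most $N$ times. The executed length of a short word depends only on that word. It has the form $c_i2^{j_i}+r_i$ with $r_i<q$ and $c_i\le8q\rho$; for an unchanged word take $j_i=r_i=0$.

Grouping equal words gives at most $nq$ terms whose coefficients are at most $8Nq\rho\le R$. All remainders together sum to at most $Nq\le R$. Thus $u$ is a sum of $nq+2$ terms $c2^j$ with $c\le R$, and $t+u\in\cU$.

\paragraph{Combining all bounds.}
At most $N+1$ words are replaced. By coupling them one at a time, the replacements cost at most $2\gamma$ in payoff. Restoring the true kernels costs at most $\gamma$. Hence $W_t(s)\ge v^\star-5\gamma$. Together with~\eqref{eq:aux}, this proves~\eqref{eq:claim}. \qed

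\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In both constructions the states \textsf{goal} and \textsf{dead} are absorbing, running rewards are zero, and $r_T$ is the indicator of \textsf{goal}. Every state--action pair not described leads to \textsf{dead}.

\subsection{Drift Windows (Part (a))}

Assume $\Lambda\ge2$. For some power of two $L$, at least $(\Lambda-1)/\log_2(2T)$ non-final windows have length in $[L,2L)$. For constant drift, all $\Lambda-1$ of them do. Their starting points are at least $L$ apart, so all but at most ten start at a time $a$ with $a+10L\le T-1$. Any time lies in at most $210$ of the intervals $(a,a+210L]$. It therefore suffices to show that $\cT$ meets each of these intervals.

Fix such an $a$ and put
\[
x_t=\min\Big\{\frac1{2L},\ \sum_{u=a}^{t-1}\varepsilon_u\Big\}.
\]
Then $x_t=0$ for $t\le a$, and $x_t=1/(2L)$ for $t\ge a+2L$ by~\eqref{eq:maximal}.

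The process starts in a state \textsf{dormant}. Under the action \textsf{wait}, it moves to each of \textsf{left} and \textsf{right} with probability $x_t/2$, and otherwise stays. Under \textsf{wait}, each of those two states moves to \textsf{dead} with probability $1/(200L)$, and otherwise stays. Two further actions guess the side, and a correct guess leads to \textsf{goal}. This five-state model satisfies~\eqref{eq:drift}.

Waiting until $a+10L$, updating once and guessing succeeds with probability at least $1-\exp(-4)-1/20>0.93$.

Suppose that $\cT$ misses $(a,a+210L]$, and consider a deterministic scheduled agent. Its updates up to time $a$ carry no information. If it guesses by time $a+210L$, it does so blindly and succeeds with probability at most $1/2$. If it waits longer, it succeeds only if the process is not yet dead, which has probability at most $\exp(-4)+\exp(-1)<1/2$. Hence $J_{\cT}\le1/2<J_B-2/5$, a contradiction. \qed

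\subsection{Logarithmic Factors (Part (b))}

The counting argument below follows the lower bound for universal trees~\cite{trees}, in the form of Pajor's shattering inequality~\cite{pajor}. Put
\[
b=2^\kappa,\qquad\Gamma=100b,\qquad F=8b\Gamma^4,\qquad J=\lfloor\log_FT\rfloor,
\]
and assume $J\ge\kappa$.

\paragraph{The schedule contains every pattern of scales.}
We claim that for all $j_1,\dots,j_b\in\{0,\dots,J-1\}$ there are $x_1<\dots<x_b$ in $\cT$ with
\begin{equation}\label{eq:pattern}
F^{j_i}\le x_i-x_{i-1}\le4\Gamma^4F^{j_i},\qquad i=2,\dots,b .
\end{equation}

Put $L_i=\Gamma F^{j_i}$. Build a time-invariant model with $b$ stages, each having states \textsf{dormant}, \textsf{ready}, \textsf{left} and \textsf{right}. It starts at \textsf{dormant} in stage~$1$. In stage $i$, waiting moves \textsf{dormant} to \textsf{ready} with probability $1/L_i$ and \textsf{ready} to \textsf{dead} with probability $1/(\Gamma^2L_i)$; otherwise these two states stay put. At \textsf{ready}, the action \textsf{flip} leads to \textsf{left} or \textsf{right} with equal probability. The next action must guess the side. A correct guess leads to \textsf{dormant} in the next stage, or to \textsf{goal} after stage $b$. There are $4b+2\le n$ states.

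In each stage an adaptive agent can wait $\Gamma L_i$ steps, flip, update and guess. This takes at most $F^J\le T$ steps and fails with probability at most $2b/\Gamma=0.02$. Hence some agent scheduled on $\cT$ succeeds with probability at least $0.58$.

The probability that it succeeds while leaving some coin unobserved is at most $1/2$, by considering the first such coin. Draw in advance the geometric holding times $X_i$ and $Y_i$ of \textsf{dormant} and \textsf{ready} in stage $i$. On a successful run, the times $x_i$ at which the coins appear satisfy
\[
X_i\le x_i-x_{i-1}\le X_i+Y_i+2 .
\]
Each of the events $X_i<L_i/\Gamma$ and $X_i+Y_i+2>4\Gamma^3L_i$ has probability at most $1/\Gamma$, by a union bound and Markov's inequality respectively. Since $0.58>0.5+0.02$, some successful run has all $x_i\in\cT$ and satisfies~\eqref{eq:pattern}.

\paragraph{Counting patterns.}
Choose $\omega$ uniformly from $\{0,\dots,F^J-1\}$. For $0\le j\le J$, the \emph{$j$-cells} are the intervals $\omega+F^j[y,y+1)$ with $y\in\mathbb Z$. Say that every nonempty set of times \emph{realizes} $\emptyset$. A set $X$ realizes a nonempty $A\subseteq\{0,\dots,J-1\}$ with largest element $j$ if some $(j+1)$-cell contains two distinct $j$-cells whose intersections with $X$ both realize $A\setminus\{j\}$.

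A set $X$ inside a $j$-cell realizes at most $|X|$ sets. This is clear for $j=0$. For the induction step, split a $(j+1)$-cell into its $j$-cells and let $A\subseteq\{0,\dots,j-1\}$. Realizing $A$ requires one part to realize $A$, and realizing $A\cup\{j\}$ requires two. The count for the cell is therefore at most the sum of the counts for its parts. Summing over $J$-cells shows that $\cT$ realizes at most $|\cT|$ sets.

Now fix $A=\{a_0<\dots<a_{\kappa-1}\}$. Apply~\eqref{eq:pattern} with $j_1=0$ and $j_{i+1}=a_{\nu(i)}$, where $2^{\nu(i)}$ is the largest power of two dividing $i$. The endpoints of a gap of scale $j$ lie in different $j$-cells. They lie in different $(j+1)$-cells with probability at most $4\Gamma^4/F=1/(2b)$. With probability at least $1/2$, the latter happens for no gap. In that event, splitting recursively at the middle gap shows that $\{x_1,\dots,x_b\}$ realizes $A$. Taking expectations gives
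\[
|\cT|\ge\frac12\binom J\kappa=\Omega_\kappa(\log^\kappa T). \tag*{\qedsymbol}
\]

\section{Proof of Theorem~\ref{th:unknown}}\label{app:unknown}

We keep the parameters~\eqref{eq:params} and condition on the algorithm's private randomness.

\paragraph{Changing lengths without the kernel.}
Every segment of a word played by a skip-update algorithm is eventually periodic, with preperiod less than $n$ and period $p\le n$. Let $w$ be such a segment, and let $d$ be a nonzero multiple of $q^2$ with $|d|\le|w|/(2\rho)$. Then $|w|\ge4n$. Write $w=xv^\ell y$ with $|x|<n$, $|v|=p$ and $1\le|y|\le n$, so that $\ell p\ge|w|/2$.

The integer $d/p$ is a multiple of $q$ of absolute value at most $\ell/\rho$. For any frozen kernel, Lemma~\ref{lem:pump} applied to $\ell$ copies of $P^v$ gives
\[
\|(P^v)^{\ell+d/p}-(P^v)^\ell\|\le\gamma/(N+1).
\]
Replacing $w$ by $xv^{\ell+d/p}y$ therefore changes the law of the last transition by at most $\gamma/(N+1)$, from any starting state. The replacement does not depend on the kernel.

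\paragraph{The converted agent.}
The agent follows the algorithm until it reaches an anchor $t$ with spacing $h>R$ at which the pending update lies in $(t,t+h)$. It then begins an \emph{episode}. Define $\tau_0=t,\tau_1,\dots,\tau_j$ and $t'$ from the algorithm's requested times as in Appendix~\ref{app:freeze}. These are determined as the episode unfolds.

Use the rounding of Appendix~\ref{app:round} with $q^2$ in place of $q$ and $\rho'=4B\rho$ in place of $\rho$. For $i\le j$, the word from $\tau_{i-1}$ to $\tau_i$ has length $L<2h$. Play it unchanged if $L<2q^2\rho'$, and otherwise lengthen it to $[L]_L$. Then update, and pass the observed transition to the algorithm under its requested time stamp $\tau_i$.

The total delay is a multiple of $q^2$ and is at most $2Bh/\rho'=h/(2\rho)$. The word from $\tau_j$ to $t'$ has length at least $h$. Shorten it by the total delay, so that the real and simulated clocks agree at $t'$. This ends the episode.

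Each update inside an episode occurs at $t$ plus a sum of at most $B$ terms $c2^i$ with $c\le8Bq^2\rho\le R$, plus a remainder of at most $Bq^2\le R$. Every other update is within $R$ steps after an anchor. All updates therefore lie in $\cU(R,B+1)$.

\paragraph{Loss.}
Couple the two agents so that they enter an episode with the same state and the same data. Freezing the kernel for each agent and replacing at most $B+1$ words changes the joint law of the reported transitions and $s_{t'}$ by at most
\[
\frac\gamma2+\frac\gamma2+\frac{(B+1)\gamma}{N+1}\le2\gamma .
\]
Each episode spends an update, so there are at most $B$ episodes, and the coupling fails with probability at most $2B\gamma$. When it holds, rewards differ only inside episodes, by at most $\gamma$ per episode. The total loss is at most $4B\gamma+B\gamma\le\delta$. \qed

\end{document}
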